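# Polyhedral results for the Cardinality Constrained Multi-cycle Problem and the Cycles and Chains Problem on incomplete digraphs: exact criteria and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kidney exchange pool is modelled by a digraph whose arcs record the possible transplants. The Cardinality Constrained Multi-cycle Problem (CCMcP) asks for vertex-disjoint cycles of at most $K$ arcs. The Cardinality Constrained Cycles and Chains Problem (CCCCP) also admits chains of at most $L$ arcs that start at altruistic donors. Mak-Hau determined the dimensions of both polytopes on complete digraphs and studied the facets given by the trivial and degree constraints. We remove the completeness assumption.

For arbitrary digraphs, we give the dimensions and exact facet criteria for these constraints. The dimension and the trivial facets can be found in polynomial time, whereas recognising a degree facet is NP-complete when $K$ is part of the input.

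Our main theorem concerns the CCMcP with fixed $K\ge3$ on a random digraph with $n$ vertices and arc probability $q\ge 2\ln n/n$. It gives, up to $o(1)$, the probability that the polytope has the full dimension allowed by flow balance, the probability that all trivial constraints define facets, and the probability that all degree constraints do. All three properties typically hold with only $O(n^{K/(K-1)}(\ln n)^{1/(K-1)})$ arcs, and we find the sharp constant. We also obtain threshold results for the CCCCP with fixed $K\ge3$ and $L\ge2$.

**Keywords:** Integer programming, polyhedral combinatorics, kidney exchange, random digraphs, cycle space

## 1 INTRODUCTION

For the complete digraph and $3\le K\le n$, Mak-Hau (2015, Proposition 1 and Theorems 1 and 2) gives three properties of the CCMcP polytope. Its dimension is $|A|-n+1$, every trivial constraint defines a facet, and every degree constraint defines a facet. For optimisation, completeness is harmless, since missing arcs can be penalised. However, the polytope of an incomplete digraph is only a face of the complete one, and all three properties can fail on that face.

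This paper determines when they hold. Proposition 1 and Theorems 1 and 2 treat arbitrary digraphs. The main result, Theorem 3, treats random digraphs with fixed $K\geq3$ and $q\ge2\ln n/n$, and yields the following sharp thresholds.

| Property | Threshold |
|---|---|
| The dimension is $\lvert A\rvert-n+1$ | $n^{K-2}q^{K-1}=\frac{K}{K-1}\ln n$ |
| All trivial constraints define facets | $n^{K-2}q^{K-1}=\frac{K}{K-1}\ln n$ |
| All degree constraints define facets | $n^{K-1}q^{K}=\ln n$ |

For large $n$, the results on complete digraphs are the case $q=1$. Section 4 extends the analysis to the CCCCP.

## 2 THE CARDINALITY CONSTRAINED MULTI-CYCLE PROBLEM

### 2.1 Related problems

Let $D=(V,A)$ be a digraph on $n$ vertices, without loops or parallel arcs, and let $K\ge2$. Cycles are simple and directed. A cycle is *short* if it has at most $K$ arcs, and is a *$K$-cycle* if it has exactly $K$. A solution of the CCMcP is a possibly empty set of vertex-disjoint short cycles.

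The two extreme values of $K$ are understood on arbitrary digraphs. For $K=2$ one obtains a matching polytope (Pulleyblank and Edmonds (1974)), and for $K=n$ a face of the assignment polytope (Brualdi and Gibson (1977)). Polytopes of a single cycle of restricted length were studied by Hartmann and Özlük (2001) and Kaibel and Stephan (2010).

### 2.2 A brief review of the literature

The arc formulation is due to Roth et al. (2007). The polyhedral study in Mak-Hau (2015) was continued by Mak-Hau (2018) and Lam and Mak-Hau (2020), who give further constraints and polyhedral results. We know of no earlier facet criteria or thresholds for incomplete digraphs with $3\le K<n$. Sparse random digraphs were used to model highly sensitised patients by Ashlagi et al. (2012).

The closest probabilistic work concerns undirected graphs over $\mathbb F_2$. For fixed odd $K$, the $K$-cycles of a random graph span its cycle space as soon as they cover its edges. This was proved by DeMarco et al. (2013) for $K=3$ and by Baron and Kahn (2019) for all odd $K$, and was extended to other subgraphs by Dubroff and Kahn (2024). Theorem 3(a) is a counterpart for directed cycles over $\mathbb R$.

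Our proof is spectral, in the spirit of Garland (1973) and Kahle (2014). It uses norms of random submatrices, a technique developed by Rudelson and Vershynin (2007), through the inequalities of Tropp (2012). Reducing large densities to small ones by random thinning also appears in Baron and Kahn (2019). The counting of rooted cycles and chains follows standard methods (Spencer (1990), Janson et al. (2000)).

### 2.3 The arc formulation

Write $x(F)=\sum_{a\in F}x_a$, and let $\delta^+(v)$ and $\delta^-(v)$ be the sets of arcs leaving and entering $v$.

**Model 1** (Roth et al. (2007)). Maximise $\sum_a w_ax_a$ over integer vectors satisfying

$$x_a\ge0\qquad (a\in A),\tag{1}$$

$$x(\delta^+(v))\le1\qquad (v\in V),\tag{2}$$

$$x(\delta^+(v))=x(\delta^-(v))\qquad (v\in V),\tag{3}$$

$$x(\pi)\le K-1\qquad (\pi=(i_1,\dots,i_{K+1})\text{ a path}).\tag{4}$$

Let $\mathcal P_K(D)$ be the convex hull of the solutions. Facets are nonempty by convention. We call (1) the *trivial constraints* and (2) the *degree constraints*. A solution that is tight for (4) covers $i_K$, so (4) can define a facet only if (2) already defines that facet.

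A *circulation* is any real solution of (3). If $D$ is weakly connected, the circulations form a space of dimension $|A|-n+1$. If $D$ is strongly connected, its cycles span this space.

## 3 A POLYHEDRAL STUDY OF THE CCMcP

We identify paths and cycles with their incidence vectors, and write $e_a$ for the unit vector of arc $a$. Let $\mathcal C(D)$ be the set of short cycles, and $A^*(D)$ the set of arcs that lie on one.

**Proposition 1** (Dimension). *We have $\dim\mathcal P_K(D)=\operatorname{rank}\mathcal C(D)$. This number is computable in polynomial time, even when $K$ is part of the input.*

**Proof.** The origin and every short cycle are solutions, and every solution is a sum of short cycles. This gives the formula.

For the computation we use the shortest path idea of Horton (1987), applied to directed cycles by Gleiss et al. (2003). Fix shortest paths $O_v(i)$ from $v$ to $i$ and $I_v(i)$ from $i$ to $v$, where these exist. List all closed walks
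$$O_v(i)+e_{ij}+I_v(j)\qquad\text{and}\qquad O_v(i)+I_v(i)$$
that have at most $K$ arcs. Each is a sum of short cycles. Conversely, a short cycle $(v_0,\dots,v_\ell)$ with $v_0=v_\ell=v$ equals
$$\sum_{t=1}^{\ell}\big(O_v(v_{t-1})+e_{v_{t-1}v_t}+I_v(v_t)\big)-\sum_{t=1}^{\ell-1}\big(O_v(v_t)+I_v(v_t)\big),$$
and every walk here has at most $\ell$ arcs. So the list, which has $O(n^3)$ members, has the same span as $\mathcal C(D)$. ∎

**Theorem 1.** *The constraint $x_a\ge0$ defines a facet if and only if $\operatorname{rank}\mathcal C(D-a)=\operatorname{rank}\mathcal C(D)-1$. This can be tested in polynomial time.*

**Proof.** The face is $\mathcal P_K(D-a)$, so Proposition 1 applies. ∎

Let $\mathcal C_v$ consist of the short cycles that contain $v$ or are vertex-disjoint from some short cycle containing $v$.

**Theorem 2.** *The degree constraint of $v$ defines a facet if and only if $\mathcal C_v\neq\emptyset$ and $\operatorname{rank}\mathcal C_v=\operatorname{rank}\mathcal C(D)$. Deciding this is polynomial for fixed $K$, and NP-complete when $K$ is part of the input.*

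**Proof.** The solutions covering $v$ have the same linear span as $\mathcal C_v$. They lie in a hyperplane that misses the origin, so the face has dimension $\operatorname{rank}\mathcal C_v-1$. This proves the criterion. For fixed $K$ it can be checked by enumeration. In general, $\dim\mathcal P_K(D)$ linearly independent solutions covering $v$ form a certificate, so the problem is in NP.

Given a digraph $H$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune et al. (1980)). We may assume that $s_1$ reaches $t_1$. Add all missing arcs that enter $s_1$ or leave $t_1$. This preserves the answer and makes $H$ strongly connected.

Let $k=|V(H)|$ and $K=3k-1$. Form $D$ by adding vertices $v,w$ and six paths, each with $k$ arcs and new inner vertices:
$$t_1\to v,\quad v\to s_1,\quad t_2\to w,\quad w\to s_2,\quad v\to w,\quad w\to v.$$
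A short cycle uses at most two of these paths. The short cycles are therefore:

1. the cycles of $H$;
2. the cycle $v\to w\to v$;
3. the route $t_1\to v\to s_1$, closed by a path of $H$;
4. the route $t_2\to w\to s_2$, closed by a path of $H$.

Types 2 and 3 contain $v$, and type 1 is disjoint from type 2, so these three types lie in $\mathcal C_v$. Some cycle of type 4 lies in $\mathcal C_v$ exactly when the two disjoint paths exist.

If they do not exist, no member of $\mathcal C_v$ uses the path $t_2\to w$, although some short cycle does. The ranks then differ. If they do exist, the ranks agree, because two cycles of type 4 differ by a circulation of $H$, which is spanned by cycles of type 1. ∎

### 3.1 Sharp thresholds in random digraphs

For the rest of Section 3, fix $K\ge3$. Each ordered pair of distinct vertices is an arc of $D$ independently with probability $q=q(n)$, where $2\ln n/n\le q\le1$. Put
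$$d=nq,\qquad \mu=\frac{d^{K-1}}n,\qquad \lambda=\frac{d^K}n,\qquad \theta=\frac K{K-1}.$$
Asymptotically, $\mu$ and $\lambda$ are the expected numbers of $K$-cycles through a given arc and a given vertex. We write *whp* for "with probability tending to one as $n\to\infty$".

**Theorem 3** (Main theorem). *For fixed $K\ge3$ and $2\ln n/n\le q\le1$:*

*(a)* $\Pr\big(\dim\mathcal P_K(D)=|A|-n+1\big)=\exp(-n^2q\,e^{-\mu})+o(1)$;

*(b)* $\Pr(\text{all trivial constraints define facets})=\exp\big(-n^2q(1+\mu)e^{-\mu}\big)+o(1)$;

*(c)* $\Pr(\text{all degree constraints define facets})=\exp\big(-n(1+\lambda)e^{-\lambda}\big)+o(1)$.

Since $n^2q=n^\theta\mu^{1/(K-1)}$, the probabilities in (a) and (b) tend to one for $\mu\ge(\theta+\varepsilon)\ln n$ and to zero for $\mu\le(\theta-\varepsilon)\ln n$. The next result describes the dimension and the trivial facets down to about half this critical value of $\mu$.

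**Theorem 4.** *Fix $K\geq 3$ and $\varepsilon>0$, and suppose that $\mu\ge(\theta/2+\varepsilon)\ln n$. Then whp*
$$\dim\mathcal P_K(D)=|A^*(D)|-n+1.$$
*Moreover, whp, simultaneously for all arcs $a$, the constraint $x_a\ge0$ defines a facet if and only if $a\in A^*(D)$ and every other arc of $A^*(D)$ lies on a short cycle avoiding $a$.*

Besides the Chernoff and Harris inequalities, we use the following three results. Matrix norms are operator norms.

**Matrix Chernoff** (Tropp (2012), Theorem 1.1). Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i\|\le\sigma$. For $sR\ge\sigma$,
$$\Pr\Big(\big\|\textstyle\sum X_i\big\|\ge sR\Big)\le k\Big(\dfrac{e\sigma}{sR}\Big)^s.\tag{5}$$

**Matrix Bernstein** (a case of Tropp (2012), Theorem 1.6). If $B$ has at most $n$ rows, at most $n$ columns and independent Bernoulli$(q)$ entries, then
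$$\Pr(\|B-\mathbb EB\|\ge t)\le2n\exp\Big(-\frac{t^2}{2nq+2t/3}\Big).\tag{6}$$

**Janson's inequality** (Janson et al. (2000), Theorem 2.14). Let $Y$ count the members of a family of arc sets that are present in $D$. Let $\bar\Delta$ be the expected number of ordered pairs of present members that share an arc, equal pairs included. Put $\psi(x)=1-x+x\ln x$, with $\psi(0)=1$. For $0\le x<1$,
$$\Pr(Y\le x\,\mathbb EY)\le\exp\big(-\psi(x)(\mathbb EY)^2/\bar\Delta\big).\tag{7}$$

### 3.2 A spectral estimate

At the threshold an arc lies on about $\theta\ln n$ cycles, so we need an error term that is $o(\ln n)$. The first lemma supplies it.

**Lemma 1.** *Fix $\gamma,\Lambda,\kappa>0$. Let $T$ have at most $n^2$ rows and at most $n^2$ columns. Suppose that its entries have absolute value at most $\Lambda$, that its rows and columns have squared Euclidean norm at most $\Lambda\ln n/q$, and that $\|T\|\le n^{-\gamma}/q$. Keep each row and each column independently with probability $q$. With probability $1-O(n^{-\kappa})$, the resulting submatrix has norm $O(\ln n/\sqrt{\ln\ln n})$.*

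**Proof.** First sample the rows, obtaining $T_1$. Then $T_1^{\mathsf T}T_1$ is a sum of independent positive semidefinite matrices, one for each row. Apply (5) with $R=\Lambda\ln n/q$, $\sigma=n^{-2\gamma}/q$ and a large constant $s$. Also apply the scalar case of (5) to the squared norm of each column of $T_1$, with $R=\Lambda^2$ and $\sigma=\Lambda\ln n$. For a large constant $\Lambda'$, with probability $1-O(n^{-\kappa})$, we obtain $\|T_1\|^2\le\Lambda'\ln n/q$, and every column of $T_1$ has squared norm at most $\Lambda'\ln n$.

Now sample the columns, and apply (5) with $R=\sigma=\Lambda'\ln n$ and $s=(\kappa+3)\ln n/\ln\ln n$. The squared norm exceeds $sR$ with probability at most $n^2(e/s)^s=n^{-\kappa-1+o(1)}$. ∎

Let $c(a)$ be the number of $K$-cycles of $D$ through arc $a$.

**Lemma 2.** *If $\mu\ge\frac12\ln n$, then for some $\eta=O(1/\sqrt{\ln\ln n})$ the following hold whp.*

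*(i) Any two distinct arcs lie together on at most $\eta\mu$ $K$-cycles.*

*(ii) Every circulation $f$ satisfies*
$$\sum_{K\text{-cycles }C}f(C)^2\ \ge\ \sum_{a\in A}c(a)f_a^2-\eta\mu\|f\|^2.$$

**Proof.** For $1\le j\le K-1$ and $a,b\in A$, let $W_j(a,b)$ count the $K$-cycles of $D$ on which $b$ comes $j$ steps after $a$. Let $M_j(a,b)$ be $q^{K-2}$ times the same count in the complete digraph. Then
$$\sum_Cf(C)^2=\sum_ac(a)f_a^2+\sum_{j=1}^{K-1}f^{\mathsf T}W_jf.\tag{8}$$
Steps 1 to 3 show that whp
$$\|W_j-M_j\|=O\big(\mu/\sqrt{\ln\ln n}\big).\tag{9}$$
The case $j=K-1$ is the transpose of the case $j=1$, so fix $j\le K-2$.

*Step 1: a layered subdigraph.* Define $q_0\le q$ and $d_0=nq_0$ by $d_0^{K-2}q_0=\frac12\ln n$, and put $\rho=q_0/q$. Mark each arc independently with probability $\rho$. Colour the vertices independently and uniformly from $\mathbb Z_K$, obtaining classes $V_0,\dots,V_{K-1}$.

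Let $B_i$ be the adjacency matrix of the marked arcs from $V_i$ to $V_{i+1}$. Condition on the colouring. The $B_i$ are then independent, with independent Bernoulli$(q_0)$ entries. Put $F=B_1\cdots B_{j-1}$, which is the identity if $j=1$, and $F'=B_{j+1}\cdots B_{K-1}$. Define matrices with rows $V_0\times V_1$ and columns $V_j\times V_{j+1}$ by
$$\Gamma\big((u,v),(w,z)\big)=F(v,w)F'(z,u),\qquad T=\Gamma-\mathbb E\Gamma.$$
The matrix $T$ is independent of $B_0$ and $B_j$.

*Step 2: $T$ satisfies the hypotheses of Lemma 1 for $q_0$.* The bounds in this step hold with probability $1-O(n^{-\kappa})$ for any fixed $\kappa$, uniformly in the colouring. Note that $d_0\ge n^{1/(K-1)}$ for large $n$.

By Chernoff's inequality and (6), each $B_i$ with $i\ne0,j$ has row and column sums at most $2d_0$, and satisfies $\|B_i-\mathbb EB_i\|\le d_0^{2/3}$. Up to the order of its indices, $\Gamma$ is the Kronecker product of $F$ and $F'^{\mathsf T}$. It is thus linear in each of its $K-2$ factors, and its norm is at most the product of their norms. Since $\|\mathbb EB_i\|\le d_0$, expansion gives
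$$\|T\|\le(d_0+d_0^{2/3})^{K-2}-d_0^{K-2}\le n^{-1/(3K)}/q_0.$$

The entries of $F$ and $F'$ are $O(1)$, by induction on the number $\ell\le K-2$ of factors. Indeed, suppose the product of the first $\ell-1$ factors has bounded entries and row sums at most $(2d_0)^{\ell-1}$. An entry of the next product is then at most a constant times a binomial variable of mean at most $(2d_0)^{\ell-1}q_0=O(\ln n/d_0)$. Such a variable exceeds a suitable constant with probability $O(n^{-\kappa-2})$.

The entries of $\mathbb E\Gamma$ are at most $d_0^{K-2}/n\le1$. Both $\Gamma$ and $\mathbb E\Gamma$ have row and column sums $O(d_0^{K-2})=O(\ln n/q_0)$. Hence $T$ has bounded entries, and its rows and columns have squared norm $O(\ln n/q_0)$.

*Step 3: averaging.* Let $X$ be the $A\times A$ matrix that agrees with $T$ when the row is an arc of $B_0$ and the column is an arc of $B_j$, and is zero elsewhere. By Lemma 1, there is $\beta=\Theta(\ln n/\sqrt{\ln\ln n})$ with $\Pr(\|X\|>\beta)=O(n^{-K-3})$. By Markov's inequality, whp $D$ satisfies
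$$\Pr(\|X\|>\beta\mid D)\le n^{-K-2}.$$

Fix such a $D$, and average over the colours and marks. A given $K$-cycle through $a$ is coloured $0,\dots,K-1$, starting from the tail of $a$, with probability $K^{-K}$. A cycle counted by $W_j(a,b)$ is fully marked with probability $\rho^K$. In the term coming from $\mathbb E\Gamma$, the corresponding factor is $\rho^2q_0^{K-2}=\rho^Kq^{K-2}$. Therefore
$$\mathbb E[X\mid D]=(\rho/K)^K(W_j-M_j).$$

Let $f,g\in\mathbb R^A$ be unit vectors, and let $f',g'$ be their restrictions to the marked arcs. Then $f^{\mathsf T}Xg=f'^{\mathsf T}Xg'$, and $\mathbb E[\|f'\|\|g'\|\mid D]\le\rho$ by the Cauchy–Schwarz inequality. Since $\|X\|\le n^K$ always holds and $\rho\ge1/n$,
$$(\rho/K)^K\,|f^{\mathsf T}(W_j-M_j)g|\le\beta\rho+n^{-2}\le2\beta\rho.$$
As $\rho^{1-K}=2\mu/\ln n$, this proves (9).

*Step 4: the matrices $M_j$.* Their entries are at most $\mu/d$, so (9) gives (i). For some $0\le c_1\le\mu/d$,
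$$f^{\mathsf T}M_1f=c_1\Big(\sum_vf(\delta^-(v))f(\delta^+(v))-\sum_{(u,v):\,(u,v),(v,u)\in A}f_{uv}f_{vu}\Big).$$
For a circulation, the first sum is a sum of squares. Hence the expression is at least $-(\mu/d)\|f\|^2$, and the same holds for $M_{K-1}$.

For $2\le j\le K-2$ and some $0\le c_2\le\mu/(nd)$,
$$f^{\mathsf T}M_jf=c_2\Big(f(A)^2-\sum_{a,b\text{ sharing a vertex}}f_af_b\Big)\ge-\frac{4\mu}d\|f\|^2,$$
because an arc shares a vertex with at most $4n$ arcs, itself included. Together with (8) and (9), these bounds give (ii). ∎

### 3.3 Vertices and arcs on few short cycles

We treat vertices and arcs together and call them *roots*. Set
$$(h,\tau,\xi)=(K,\lambda,n)\ \text{ for vertices},\qquad (h,\tau,\xi)=(K-1,\mu,n^2q)\ \text{ for arcs}.$$
In both cases $\tau=d^h/n$ and $\xi\tau=d^K$. If $\tau\le\ln^2n$, then both $q$ and $\tau/d=\tau^{1-1/h}n^{-1/h}$ are at most $n^{-\Omega(1)}$.

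Let $S$ be a vertex set containing the vertices of a root $e$. A $K$-cycle through $e$ in the complete digraph is *$S$-free* if it has no other vertex in $S$. We call it *present* if its $h$ arcs other than $e$ belong to $D$. Each of these arcs has an end outside $S$, so presence is independent of the arcs inside $S$.

**Lemma 3.** *Let $|S|=O(1)$. Take $r\geq 1$ distinct roots of one kind inside $S$, and let $Y$ be the total number of their present $S$-free cycles. Then $\mathbb EY=(1-O(1/n))r\tau$, and for fixed $0\le x<1$,*
$$\Pr(Y\le x\,\mathbb EY)\le\begin{cases}\exp(-\psi(x)r\tau+o(1)),&\tau\le\ln^2n,\\ \exp(-\Omega(\ln^2n)),&\tau>\ln^2n.\end{cases}$$

**Proof.** Cut each cycle at its root, obtaining a path with $h$ arcs and $h-1$ inner vertices. This gives the mean.

Any $t$ arcs of such a path, with $1\le t<h$, cover at least $t$ inner vertices. Given that one path is present, the expected number of present paths sharing exactly $t$ arcs with it is therefore $O(n^{h-1-t}q^{h-t})=O(\tau/d)$. Hence $\bar\Delta=(1+O(\tau/d))\mathbb EY$, and (7) applies. If $\tau>\ln^2n$, the exponent is $\Omega(\min\{\tau,d\})$, and $d\ge n^{1/K}$. ∎

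A union bound gives the following consequence, for any fixed bound on $|S|$.

**(∗)** *If $\tau>\ln^2n$, then whp every root has a present $S$-free cycle for every such set $S$ containing it.*

**Lemma 4.** *Let $H$ be a digraph on $O(1)$ vertices of $V$ that contains a root $e$. Give each short cycle $C\not\subseteq H$ through $e$ in the complete digraph the weight $q^t$, where $t$ is its number of arcs outside $H$. The $V(H)$-free cycles have total weight at most $\tau$. The others have total weight $O(\tau/d)$.*

**Proof.** There are at most $n^{h-1}$ free cycles, each of weight $q^h$. In general $1\le t\le h$, and $C$ has at most $t-1$ vertices outside $H$. The cycles with a given $t<h$ thus contribute $O(n^{t-1}q^t)=O(\tau/d)$. A cycle with $t=h$ that is not free has at most $h-2$ vertices outside $H$, and these cycles contribute $O(\tau/n)$. ∎

Let $Z_0$ count the roots in $D$, of the chosen kind, that lie on no short cycle. Let $Z_1$ count those that lie on exactly one short cycle, this being a $K$-cycle. Put $z_s=\xi\tau^se^{-\tau}$.

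**Lemma 5.** *For $s\in\{0,1\}$, we have $\Pr(Z_s=0)=\exp(-z_s)+o(1)$.*

**Proof.** If $\tau>\ln^2n$, then $z_s\to0$, and $Z_s=0$ whp by (∗). So suppose that $\tau\le\ln^2n$.

The $r$th factorial moment of $Z_s$ is a sum over $r$-tuples of distinct roots, each equipped with a $K$-cycle if $s=1$. Let $H$ be the union of a tuple, and give the tuple weight $q^{|A(H)|}$. By Lemma 3 with $S=V(H)$, its term is at most its weight times $e^{-r\tau+o(1)}$.

The vertex-disjoint tuples have total weight $(1+o(1))(\xi\tau^s)^r$, and the others have total weight $o((\xi\tau^s)^r)$. This is immediate for $s=0$. For $s=1$, add the cycles one at a time. By Lemma 4 for vertices, a cycle that meets the earlier ones contributes a factor $O(1+\lambda)=o(d^K)$.

For a vertex-disjoint tuple, condition on $H\subseteq D$. By Harris's inequality and Lemma 4, no further short cycle passes through its roots with probability at least
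$$\exp\Big(-\frac{r\tau+O(\tau/d)}{1-q}\Big)=e^{-r\tau-o(1)}.$$

The factorial moment is therefore $(1+o(1))z_s^r$. Pass to a subsequence on which $z_s$ has a limit in $[0,\infty]$. The result follows from the method of moments if the limit is finite, and from Chebyshev's inequality otherwise. ∎

### 3.4 Proofs of the threshold theorems

In both proofs we pass to subsequences, so that one of the listed cases holds for all $n$.

**Proof of Theorem 4.** Choose $0<\alpha<1/2$ such that $2\psi(2\alpha)(\theta/2+\varepsilon)\ge\theta+\varepsilon$. Call an arc $a$ *light* if $c(a)<\alpha\mu$, and *heavy* otherwise. We claim that whp:

- **(A)** the union of two short cycles with a common arc, which may be the same cycle, contains at most one light arc;
- **(B)** no vertex is the tail of more than $d/10$ light arcs.

If $\mu>\ln^2n$, then whp there are no light arcs, by Lemma 3. Otherwise $n^2q=n^{\theta+o(1)}$. Given that a fixed digraph $H$ of bounded size lies in $D$, two specified arcs of $H$ are both light with probability $O(n^{-\theta-\varepsilon})$, by Lemma 3 with $r=2$ and $x=2\alpha$. By Lemma 4, the expected number of violations of (A) is
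$$O(n^2q\,\mu^2n^{-\theta-\varepsilon})=o(1).$$
The expected number of pairs of light arcs with a common tail is $O(nd^2n^{-\theta-\varepsilon})=o(d^2)$. Markov's inequality gives (B).

By Chernoff's inequality, a set $S$ with $1\le|S|\le n/2$ has fewer than $d|S|/4$ leaving arcs with probability at most $e^{-d|S|/16}$. Since $d\ge n^{1/(K-1)}$, whp no such set exists. By (B), at least two heavy arcs then leave every set of this size. So the heavy arcs form a weakly connected spanning subgraph, even after one arc is deleted.

Assume these properties and those of Lemma 2. Let $D'$ be $D$, or $D-a$ for any arc $a$. Since $\eta<\alpha$ for large $n$, Lemma 2(i) shows that every heavy arc of $D'$ lies in $A^*(D')$. The circulations supported on $A^*(D')$ therefore form a space of dimension $|A^*(D')|-n+1$.

Let $f$ belong to this space and be orthogonal to $\mathcal C(D')$. We show that $f=0$. A $K$-cycle of $D$ with $f(C)\ne0$ must contain the deleted arc, on which $f$ vanishes. The Cauchy–Schwarz inequality and Lemma 2(i) thus give $\sum_Cf(C)^2\le K\eta\mu\|f\|^2$. Lemma 2(ii) now yields
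$$\alpha\sum_{b\text{ heavy}}f_b^2\le(K+1)\eta\|f\|^2.\tag{10}$$

For each light arc $b\in A^*(D')$, choose a short cycle $C_b$ of $D'$ through $b$. By (A), these cycles are arc-disjoint and their other arcs are heavy. From $f(C_b)=0$ we get
$$f_b^2\le(K-1)\sum_{b'\in C_b\setminus\{b\}}f_{b'}^2.$$
Summing over $b$ and using (10) gives
$$\|f\|^2\le K\sum_{b\text{ heavy}}f_b^2\le\frac{K(K+1)\eta}{\alpha}\|f\|^2.$$
Since $\eta\to0$, we conclude that $f=0$.

Thus $\operatorname{rank}\mathcal C(D')=|A^*(D')|-n+1$ for all the choices of $D'$ simultaneously. Proposition 1 and Theorem 1 complete the proof. ∎

**Proof of Theorem 3.** [*Parts (a) and (b)*] The roots are arcs.

If $\mu\le\ln n$, then $z_0\ge d\to\infty$. By Lemma 5, whp some arc $a$ lies on no short cycle, so $x_a\ge0$ does not define a facet. Since $d\ge2\ln n$, whp $D$ is strongly connected (Palásti (1966)). A cycle through $a$ is then a circulation outside the span of $\mathcal C(D)$. Hence both sides of (a) and of (b) tend to zero.

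Suppose that $\mu>\ln n$. As $\theta\le3/2$, Theorem 4 applies with $\varepsilon=1/4$. Together with Lemma 5, it proves (a).

Call an arc $b$ *dependent* if it lies on no short cycle, or if some other arc belongs to all short cycles through $b$. By Theorem 4, whp the event in (b) holds exactly when no arc is dependent. Since $z_0=o(z_1)$, the required probability is $\exp(-z_1)+o(1)$.

Every arc counted by $Z_1$ is dependent, which settles the case $z_1\to\infty$. The case $\mu>\ln^2n$ follows from (∗). In the remaining case, $z_1=O(1)$, $\mu\le\ln^2n$, and whp $Z_0=0$.

A dependent arc $b$ counted by neither $Z_0$ nor $Z_1$ lies on a cycle with fewer than $K$ arcs, or on two $K$-cycles that share a further arc. Let $H$ be that cycle, or the union of those two. Then $b$ has no present $V(H)$-free cycle. By Lemmas 3 and 4, the expected number of such arcs is
$$O\big(n^2q\,(\mu^2/d)\,e^{-\mu}\big)=O(z_1\mu/d)=o(1).$$
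So whp the event in (b) coincides with $Z_1=0$, and Lemma 5 proves (b).

[*Part (c)*] The roots are now vertices. If $\lambda\le\frac34\ln n$, then $z_0\to\infty$, and whp some degree constraint has an empty face. If $\lambda>\ln^2n$, then (∗) gives $\mathcal C_v=\mathcal C(D)\neq\emptyset$ for all $v$ whp, and Theorem 2 applies. Both cases agree with the formula. In the remaining range, the required probability is $\exp(-z_1)+o(1)$.

By Lemma 3 with $r=2$, the expected number of short cycles that meet no other short cycle is $O(d^Ke^{-2\lambda})=o(1)$. Suppose that $v$ lies on exactly one short cycle $C$, and that another short cycle $C'$ meets $C$ at $w$. Every solution covering $v$ covers $w$, while $C'$ covers $w$ but not $v$. The face of $v$ is then strictly contained in a proper face. Hence whp the event in (c) fails whenever $Z_1>0$. This settles the case $z_1\to\infty$.

Finally let $z_1=O(1)$, so that $Z_0=0$ whp. Suppose that $v$ is counted by neither $Z_0$ nor $Z_1$, and that $\mathcal C_v\ne\mathcal C(D)$. Then some short cycle $C'$ avoids $v$ and meets every short cycle through $v$. One of the following configurations occurs, and Lemma 4 bounds its total weight, including $C'$.

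- The vertex $v$ lies on a cycle with fewer than $K$ arcs. The weight is $O((\lambda/d)\cdot\lambda)$.
- It lies on two $K$-cycles with a second common vertex. The weight is $O(\lambda\cdot(\lambda/d)\cdot\lambda)$.
- It lies on two $K$-cycles that meet only at $v$. Then $C'$ has at least two vertices in their union and is not contained in it. The weight is $O(\lambda^2\cdot(\lambda/d))$.

If $H$ is the union of the cycles in the configuration, then $v$ has no present $V(H)$-free cycle. The expected number of such vertices is therefore
$$O(n\lambda^3e^{-\lambda}/d)=O(z_1\lambda^2/d)=o(1).$$
By Theorem 2, whp the event in (c) coincides with $Z_1=0$. Lemma 5 proves (c). ∎

## 4 THE CARDINALITY CONSTRAINED CYCLES AND CHAINS PROBLEM

Let $G=(N\cup P,A')$, where $N$ is the set of altruistic donors and no arc enters $N$. Let $D=(P,A)$ be the subdigraph induced by $P$. A *chain* is a path with between $1$ and $L$ arcs that starts in $N$. An *exchange* is a chain or a short cycle, and a solution is a set of vertex-disjoint exchanges.

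As in the SPLIT formulation of Mak-Hau (2015), cycles are recorded by $x\in\{0,1\}^A$ and chains by $y\in\{0,1\}^{A'}$. Let $\mathcal Q_{K,L}(G)$ be the convex hull of the solutions. The degree constraints are
$$y(\delta^+(s))\le1\quad(s\in N),\qquad x(\delta^-(i))+y(\delta^-(i))\le1\quad(i\in P).$$
Mak-Hau (2015) prints the second constraint with leaving arcs. That version is slack when a chain ends at $i$, so we use entering arcs.

Let $U(G)$ be the set of arcs that lie on some chain.

**Proposition 2** (Dimension). *We have $\dim\mathcal Q_{K,L}(G)=\operatorname{rank}\mathcal C(D)+|U(G)|$, and this is computable in polynomial time.*

**Proof.** The dimension is the rank of the exchanges. Every nonempty initial segment of a chain is a chain, so the chains span the unit vectors of all arcs in $U(G)$. An arc $(i,j)$ lies in $U(G)$ exactly when $i$ is within distance $L-1$ of $N$ in $G-j$. ∎

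**Theorem 5.** *For every $G$, $K\ge 2$ and $L\geq 1$, the following hold for $\mathcal Q_{K,L}(G)$.*

*(a) The constraint $x_a\ge0$ defines a facet if and only if it defines a facet of $\mathcal P_K(D)$.*

*(b) The constraint $y_a\ge0$ defines a facet if and only if $|U(G-a)|=|U(G)|-1$.*

*(c) The degree constraint of $v$ defines a facet if and only if some exchange contains $v$, and the exchanges that contain $v$ or are disjoint from one containing $v$ have rank $\dim\mathcal Q_{K,L}(G)$.*

**Proof.** By the proof of Proposition 2, the faces in (a) and (b) have dimensions $\operatorname{rank}\mathcal C(D-a)+|U(G)|$ and $\operatorname{rank}\mathcal C(D)+|U(G-a)|$. In (c), the listed exchanges have the same span as the solutions covering $v$, and these solutions lie in a hyperplane that misses the origin. ∎

Now let $|P|=n$ and $|N|=m$, with $1\le m\le n$. Include each possible arc independently with probability $q\ge2\ln n/n$. Keep the notation of Section 3.1, and put $\nu=mqd^{L-2}$.

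**Theorem 6.** *In this model, fix $K\ge3$, $L\ge2$ and $0<\varepsilon<1$.*

*(a) If $\mu\ge(\theta+\varepsilon)\ln n$ and $\nu\ge(1+\varepsilon)\ln n$, then whp*
$$\dim\mathcal Q_{K,L}(G)=|A|-n+1+|A'|,$$
*and all trivial and degree constraints define facets.*

*(b) If $\mu\le(\theta-\varepsilon)\ln n$, or if $q=o(1)$ and $\nu\le(1-\varepsilon)\ln n$, then whp the dimension is smaller than this.*

**Proof.** [*Part (a)*] We claim that whp every $i\in P$ is the last vertex of three chains with $L-1$ arcs that pairwise share no arc, and no vertex of $P$ other than $i$.

For $L=2$, this fails at $i$ with probability $\Pr(\mathrm{Bin}(m,q)\le2)=O(\nu^2e^{-\nu})=o(1/n)$.

Let $L\ge3$. The claim is monotone in $m$ and $q$. Lower $m$ as far as $\nu\ge(1+\varepsilon)\ln n$ permits, and if $m$ is then $1$, lower $q$ until equality holds. Now $\nu=O(\ln n)$. Also $d\ge n^{1/(K+L)}$, since either $d$ is unchanged or $d^{L-1}=n\nu$.

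For a set $S\subseteq P$ of bounded size, let $Y$ count the chains with $L-1$ arcs that end at $i$ and have no inner vertex in $S$. Then $\mathbb EY=\nu-o(1)$. As in Lemma 3, sharing $t$ arcs with a given chain, where $1\le t\le L-2$, fixes at least $t$ inner vertices. Hence $\bar\Delta=(1+O(\nu/d))\mathbb EY$, and (7) gives $\Pr(Y=0)\le e^{-\nu+o(1)}$.

If the claim fails at $i$, a maximal family of such chains with disjoint inner vertices has at most two members. Then $Y=0$ when $S$ is their set of inner vertices, and this event is independent of the presence of the family. The failure probability is thus at most $(1+\nu+\nu^2)e^{-\nu+o(1)}=o(1/n)$. This proves the claim.

Return to the original $m$ and $q$. Given $(i,j)\in A$ and another arc $a$, one of the three chains ending at $i$ avoids both $j$ and $a$, and can be extended by $(i,j)$. Arcs leaving $N$ are themselves chains. Hence $U(G)=A'$, and $U(G-a)=A'\setminus\{a\}$ for every $a$. The statements on the dimension and the trivial constraints follow from Theorem 3, Proposition 2 and Theorem 5.

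Since $\lambda=d\mu>\ln^2n$, (∗) shows that whp every exchange avoiding a vertex $i\in P$ is disjoint from a short cycle through $i$. Also, whp every $s\in N$ has more than $K+L$ out-neighbours. Every exchange avoiding $s$ is then disjoint from a one-arc chain starting at $s$. Theorem 5(c) gives the degree facets.

[*Part (b)*] Whp $D$ is connected, so $\operatorname{rank}\mathcal C(D)\le|A|-n+1$. If $\mu\le(\theta-\varepsilon)\ln n$, this inequality is whp strict by Theorem 3(a).

Otherwise $d\ge n^{1/K}$, and whp all out-degrees are $(1+o(1))d$. By breadth-first search, expose the set $R$ of vertices at distance exactly $L-2$ from $N$, without examining the arcs that leave $R$. Whp $|R|\le(1+o(1))\nu/q$, and only $O(\nu/q)=o(n)$ vertices have been reached.

Independently, each remaining vertex receives no arc from $R$ with probability $(1-q)^{|R|}\ge n^{-1+\varepsilon-o(1)}$. Whp some vertex is therefore at distance greater than $L-1$ from $N$. Its leaving arcs lie outside $U(G)$, and Proposition 2 completes the proof. ∎

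## 5 FUTURE RESEARCH DIRECTIONS

Theorem 4 stops near $\mu=\frac\theta2\ln n$, where the estimate behind property (A) ceases to apply. It would be useful to know the exact dimension for smaller $\mu$, especially when $\mu$ is constant.

Our threshold results assume fixed cycle and chain limits and a common arc probability. Pools with blood types and several levels of sensitisation would require a version of Lemma 2 for inhomogeneous digraphs. A further question is which of the strengthened path constraints studied by Mak-Hau (2015, 2018) define facets at these densities.
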